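# The Exact Worst-Case Cost of Importance Weighting for Lipschitz Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance weighting lets a generative network be trained for a target distribution from biased samples, but it does not ensure that the network can represent that target. We determine how much capacity reweighting requires, measured by the Lipschitz constant. Suppose the observed distribution is a 1-Lipschitz image of Gaussian noise and the importance weights are at most $W$. For $L\ge1$, we show that the best $L$-Lipschitz generator has total variation error at most $1-W^{-1/L}$. This value is exact in the worst case over instances of all dimensions, even when the generator may use any number of Gaussian noise coordinates. We also obtain the exact worst-case Kullback–Leibler and Jensen–Shannon divergences, and the exact worst-case MMD with an unrestricted adversarial encoder. If the observed distribution is generated from $m$ noise coordinates and $W\ge2$, the worst-case total variation error has order $\min\{1,\sqrt{\min(m,\log W)\log W}/L\}$.

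## 1 Introduction

A generative network maps noise $Z$ to a sample $G(Z)$. Diesendruck et al. [8] train such a network for a target $\mathbb P$ when the data come from a modified distribution $M\mathbb P$. They take an existing GAN and weight each data point in its loss by $1/M$. They prove that their estimates of the Maximum Mean Discrepancy (MMD) concentrate when the weights are bounded by a constant $W$, or have a bounded second moment $W_2$.

These guarantees concern the loss, and leave open whether the generator can make that loss small. A generator that fits the observed data perfectly may be unable to fit a reweighted version, since reweighting can open gaps that a continuous map has to cross. No improvement to the estimator removes this error.

We measure capacity by the Lipschitz constant, which large GANs control through spectral normalization [5]. This constraint is our modeling choice and is not imposed in [8]. Suppose a 1-Lipschitz generator with Gaussian noise produces $M\mathbb P$, and we allow ourselves an $L$-Lipschitz one. How close can we get to $\mathbb P$?

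The answer is that multiplying the Lipschitz constant by $L$ takes the $L$-th root of the weights, and that in the worst case it does no more. We prove three results.

1. For arbitrary weights, an $L$-Lipschitz transformation of the noise produces a distribution $\mathbb Q$ with $d\mathbb P/d\mathbb Q\le(1/M)^{1/L}$. This holds in every dimension and for any log-concave noise density (Theorem 1).
2. For Gaussian noise and every $W>1$, there are smooth, positive weights bounded by $W$, in sufficiently high dimension, for which no Lipschitz generator does appreciably better (Theorem 2). The worst-case total variation error is therefore exactly $1-W^{-1/L}$.
3. For Gaussian noise and $W\ge2$, we find the worst-case error in each noise dimension up to a universal constant. About $\log W$ dimensions already exhibit the full cost (Theorem 3).

For example, with $W=100$, guaranteeing total variation error $0.01$ on every instance requires multiplying the Lipschitz constant by about $458$, and that factor suffices.

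### 1.1 Related Work

**Lower bounds for Lipschitz generators:** Tanielian et al. [18] and Salmona et al. [16] use Gaussian isoperimetry to show that a Lipschitz generator must place mass between separated modes. Our lower bounds use the same mechanism. For $N$ separated modes of diameter $R$ and large $L$, Issenhuth et al. [11] construct a generator whose off-support mass is $O(R\sqrt{N\log N}/L)$. For equidistant modes, their lower bound has order $R\sqrt{\log N}/L$. These bounds are stated in terms of the geometry of the modes. Ours depend only on the weights, and they match exactly.

**Exact Lipschitz transport:** Caffarelli [6] showed that log-concave reweightings of a Gaussian are 1-Lipschitz images of it. Dimension-free extensions assume that $\log M$ is bounded with a one-sided Hessian bound [15], or that it is Lipschitz [9, 10]. In dimension one, two-sided bounds on $M$ suffice [3]. An upper bound on $1/M$ alone cannot give an exact map, because it permits disconnected targets. Theorem 1 gives up exactness and removes all regularity assumptions. We know of no earlier dimension-free guarantee of this kind.

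**Displacement interpolation:** The Jacobian inequality behind Theorem 1 comes from McCann's displacement convexity [13]; see also Cordero-Erausquin, McCann and Schmuckenschläger [7]. The Lipschitz inverse of a strongly monotone map goes back to Minty [14]. Our step is to use the inverse of the interpolating map as a generator and to prove that it is worst-case optimal.

## 2 Problem Formulation and Technical Approach

Write $\mu=M\mathbb P$ for the observed distribution on $\mathbb R^d$, and $w=1/M=d\mathbb P/d\mu$ for the weight. Let $\gamma_m$ be the standard Gaussian measure on $\mathbb R^m$, and let $G_\#\lambda$ be the law of $G(Z)$ for $Z\sim\lambda$. Define

$$\mathcal G_L=\{G_\#\gamma_m:\ m\ge1,\ G:\mathbb R^m\to\mathbb R^d\text{ is }L\text{-Lipschitz}\},$$

with Euclidean norms. Logarithms are natural, and $\mathrm{TV}(\mathbb P,\mathbb Q)=\sup_E|\mathbb P(E)-\mathbb Q(E)|$.

**The problem:** An *instance of level $W$* is a pair $(\mu,\mathbb P)$, in any dimension, with $\mu\in\mathcal G_1$ and $0<w\le W$. For a discrepancy $D$, we seek

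$$\mathrm{Err}_D(W,L)=\sup_{\text{instances of level }W}\ \inf_{\mathbb Q\in\mathcal G_L}D(\mathbb P,\mathbb Q).$$

The condition $\mu\in\mathcal G_1$ only fixes units. If the observed data need Lipschitz constant $L_0$, then $L$ is the factor by which $L_0$ is increased. The infimum may use full knowledge of $\mathbb P$, so a lower bound applies to every estimator, training algorithm and sample size.

**Our approach:** For the upper bound, we pull the weights back to the noise space and take the optimal transport map from the reweighted noise to the original noise. Its inverse would generate the target exactly, but may jump. Mixing in a fraction $1/L$ of the identity makes the inverse $L$-Lipschitz, at a controlled cost in density.

For the lower bound, we place the target in many small cores, each surrounded by an empty shell. Isoperimetry forces the generator to spend mass on the shells. An exact constant requires disjoint cells that nearly fill the space while each expands like a half-space.

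### 2.1 An Upper Bound for Arbitrary Weights

**Theorem 1.** *Let $\lambda$ be a probability measure on $\mathbb R^m$ with a log-concave density. Let $G_0:\mathbb R^m\to\mathbb R^d$ be Borel, let $\mu=(G_0)_\#\lambda$, and let $\mathbb P=w\mu$ be a probability measure, with $w\ge0$. For every $L\ge1$ there is an $L$-Lipschitz map $H:\mathbb R^m\to\mathbb R^m$ such that $\mathbb Q=(G_0\circ H)_\#\lambda$ satisfies*

$$\mathbb Q(B)\ \ge\ \int_B w^{-1/L}\,d\mathbb P\qquad\text{for every Borel set }B.\tag{1}$$

The proof is in Appendix A. The original generator and its noise dimension are kept, and only the noise is transformed.

By (1), $d\mathbb P/d\mathbb Q\le w^{1/L}$ holds $\mathbb P$-almost surely. When $w\le W$, this gives

$$\mathbb Q\ge W^{-1/L}\,\mathbb P,\qquad \mathrm{TV}(\mathbb P,\mathbb Q)\le1-W^{-1/L}\le\frac{\log W}{L}.\tag{2}$$

For unbounded weights, put $W_2=\mathbb E_\mu[w^2]=\mathbb E_{\mathbb P}[w]$. We have $1-\mathrm{TV}(\mathbb P,\mathbb Q)\ge\mathbb E_{\mathbb P}\min(1,w^{-1/L})\ge\mathbb E_{\mathbb P}(1+w)^{-1/L}$. Jensen's inequality then gives

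$$\mathrm{TV}(\mathbb P,\mathbb Q)\le1-(1+W_2)^{-1/L},\qquad \mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{\mathrm{KL}(\mathbb P\|\mu)}{L}\le\frac{\log W_2}{L}.\tag{3}$$

*Remark 1 (A scaling law for every target).* In (3), we may take $\mu$ to be any Lipschitz image of a Gaussian with finite divergence from $\mathbb P$. Hence, for every distribution $\mathbb P$, the function

$$L\ \mapsto\ L\cdot\inf_{\mathbb Q\in\mathcal G_L}\mathrm{KL}(\mathbb P\|\mathbb Q)$$

is nonincreasing on $(0,\infty)$. Doubling the Lipschitz constant at least halves the best attainable KL error.

### 2.2 A Matching Lower Bound

**Theorem 2.** *For every $W>1$ and $\eta>0$ there are a dimension $d$ and an infinitely differentiable $w:\mathbb R^d\to(0,W]$ such that $\mathbb P=w\gamma_d$ is a probability measure with the following property. For every $L\ge1$ and every $\mathbb Q\in\mathcal G_L$, some Borel set $E$ satisfies*

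$$\mathbb P(E)\ge1-\eta,\qquad \mathbb Q(E)\le W^{-1/L}+\eta.$$

The proof is in Appendix B. The observed distribution here is $\gamma_d$, which the identity map generates. One example serves for all $L$ and all noise dimensions. Together with (2), it gives

$$\boxed{\ \mathrm{Err}_{\mathrm{TV}}(W,L)=1-W^{-1/L}.\ }$$

*Remark 2 (Weights bounded below).* The weights in Theorem 2 come close to zero. Replacing $w$ by $(1-\beta)w+\beta$ gives weights in $[\beta,W]$ and total variation error at least $1-W^{-1/L}-\beta-2\eta$. The lower bound thus survives a floor $\beta$ that is small compared with $1-W^{-1/L}$. We make no optimality claim for larger floors.

### 2.3 Dependence on the Noise Dimension

The dimension in Theorem 2 is very large, but the order of the error does not depend on that. Let $\mathrm{Err}^{(m)}_{\mathrm{TV}}$ restrict the supremum to instances in which $\mu$ is a 1-Lipschitz image of $\gamma_m$. The competing generators may still use any noise dimension.

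**Theorem 3.** *There is a universal $c>0$ such that, for all $m\ge1$, $W\ge2$ and $L\ge1$,*

$$c\,\Lambda\le\mathrm{Err}^{(m)}_{\mathrm{TV}}(W,L)\le4\Lambda,\qquad\text{where }\ \Lambda=\min\left\{1,\ \frac{\sqrt{\min(m,\log W)\,\log W}}{L}\right\}.$$

The proof is in Appendix C. In a fixed dimension, the capacity needed for a given small error grows like $\sqrt{\log W}$ as $W\to\infty$. Once $m\ge\log W$, it grows like $\log W$.

## 3 Evaluation

We now evaluate these bounds analytically for the losses used in [8], and compare the construction with earlier ones.

### 3.1 What Is the Best Achievable Value of Each Loss?

**Corollary 1.** *Let $W>1$, $L\ge1$ and $\theta=W^{-1/L}$. Let $f$ be continuous and convex on $[0,\infty)$ with $f(1)=0$, and let $D_f(\mathbb P,\mathbb Q)=\int f(d\mathbb P/d\mathbb Q)\,d\mathbb Q$, extended to singular pairs as usual. Then*

$$\mathrm{Err}_{D_f}(W,L)=(1-\theta)f(0)+\theta f(1/\theta).$$

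*Proof.* By (2), we can choose $\mathbb Q$ with $u=d\mathbb P/d\mathbb Q\in[0,1/\theta]$. Convexity gives $f(u)\le(1-\theta u)f(0)+\theta u f(1/\theta)$. Integrating against $\mathbb Q$ proves the upper bound.

For the lower bound, use Theorem 2 with $\eta<1-\theta$, and fix $\mathbb Q\in\mathcal G_L$. Consider a test that accepts on $E$, and accepts outside $E$ with a probability chosen to make its $\mathbb Q$-acceptance probability exactly $\theta+\eta$. Its $\mathbb P$-acceptance probability is some $\alpha\in[1-\eta,1]$. By data processing,

$$D_f(\mathbb P,\mathbb Q)\ge(\theta+\eta)f\Big(\frac{\alpha}{\theta+\eta}\Big)+(1-\theta-\eta)f\Big(\frac{1-\alpha}{1-\theta-\eta}\Big).$$

As $\eta\to0$, the right side tends to the claimed value uniformly in $\alpha$. ∎

The image experiments of [8] use a kernel with an adversarially trained encoder. Idealize this loss as the supremum of the MMD over kernels $k(h(x),h(y))$, where $k$ is a Gaussian kernel with maximum 1 and $h$ is any Borel encoder.

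This supremum equals $\sqrt2\,\mathrm{TV}$. Indeed, $\mathbb P-\mathbb Q$ is $\mathrm{TV}(\mathbb P,\mathbb Q)$ times a difference of two probability measures, whose squared MMD is at most 2. Equality is approached by encoding an optimal event and its complement as two distant points.

**Table 1.** Exact worst-case errors, with $\theta=W^{-1/L}$.

| Discrepancy | $\mathrm{Err}(W,L)$ |
|---|---|
| Total variation | $1-\theta$ |
| Squared MMD, unrestricted encoder | $2(1-\theta)^2$ |
| Jensen–Shannon (cross entropy GAN) | $\log2+\tfrac12[\theta\log\theta-(1+\theta)\log(1+\theta)]$ |
| $\mathrm{KL}(\mathbb P\Vert\mathbb Q)$ | $(\log W)/L$ |

Since $w\le W$ implies $W_2\le W$, the KL bound $(\log W_2)/L$ in (3) is also exact under the second moment assumption.

### 3.2 Does the Limit Persist with a Fixed Kernel?

For a fixed kernel we determine the rate in $L$, though not the sharp dependence on $W$.

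**Proposition 1.** *For the kernel $k(x,y)=e^{-|x-y|^2/2}$ and each $W>1$, there is $c_W>0$ such that, for all $L\ge1$,*

$$c_W/L\le\mathrm{Err}_{\mathrm{MMD}}(W,L)\le\sqrt2\,(\log W)/L.$$

The proof is in Appendix D.

Theorem 1 also turns an estimation guarantee into a generation guarantee. Take an instance of level $W$, a kernel with $0\le k\le K$, and $n$ samples $x_i\sim\mu$. Let $e_{\mathbb Q}$ be the kernel mean embedding of $\mathbb Q$, and put $\hat e=n^{-1}\sum_i w(x_i)k(x_i,\cdot)$.

With expectations over the generator computed exactly, the importance weighted loss of [8] equals $\|\hat e-e_{\mathbb Q}\|^2$ plus a term independent of $\mathbb Q$. Also, $\mathbb E\|\hat e-e_{\mathbb P}\|^2\le KW/n$. By the triangle inequality and (2), any measurable minimizer $\widehat{\mathbb Q}$ over $\mathcal G_L$ satisfies

$$\mathbb E\,\mathrm{MMD}(\mathbb P,\widehat{\mathbb Q})\le\sqrt{2K}\,(1-W^{-1/L})+2\sqrt{KW/n}.$$

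### 3.3 How Does the Construction Compare with Generators Built for Separated Modes?

Let $\mathbb P$ have $N\ge2$ atoms, with arbitrary probabilities and diameter $R$. Put $m=\lceil8\log N\rceil$. Choose $N$ sign vectors $\sigma\in\{\pm1\}^m$ at pairwise Hamming distance at least $m/4$, as in fact (F4) of Appendix A.

The sets $\{z:\sigma_iz_i\ge1\text{ for all }i\}$ are at least $\sqrt m$ apart, and each has Gaussian mass at least $e^{-2m}$. Send each set to a different atom. This map is $(R/\sqrt m)$-Lipschitz, and Kirszbraun's theorem extends it to $\mathbb R^m$ with the same constant. Relative to the distribution it generates, $\mathbb P$ has weights at most $e^{2m}$.

Applying (2) with the factor $L\sqrt m/R$ gives an $L$-Lipschitz generator with

$$\mathrm{TV}(\mathbb P,\mathbb Q)\le2R\sqrt m/L.$$

If that factor is below 1, the inequality is trivial. For point-mass modes, this replaces the $\sqrt{N\log N}$ in the off-support bound of [11] by $\sqrt{\log N}$. It also uses $O(\log N)$ noise coordinates in place of $N$.

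## 4 Conclusions and Future Work

Under the bounded-weight assumption of [8], we have found exactly how well an $L$-Lipschitz generator with Gaussian noise can match the target in the worst case. Better estimators cannot push the total variation error below $1-W^{-1/L}$, and a transformation of the noise achieves this value.

Our upper bound ranges over all Lipschitz maps and uses an optimal transport map. We do not bound the size of a network that represents it, or the time needed to find it. Those two questions, and the sharp dependence on $W$ for a fixed kernel, are natural next steps.

## Appendix A: Proof of Theorem 1

We first record the standard facts used in the proofs. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Write $A^s$ for the open $s$-neighborhood of a set $A$.

**(F1) Monotone transport** [12; 13, Theorem 4.4]. Let $\nu$ and $\lambda$ be probability measures on $\mathbb R^m$ with densities $q$ and $p$. There is a proper, lower semicontinuous, convex $\psi$ whose gradient $T$ pushes $\nu$ to $\lambda$. There is also a Borel set $X$ with $\nu(X)=1$ on which $\psi$ is differentiable and has a positive definite Alexandrov Hessian $J$, with

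$$q(x)=p(T(x))\det J(x)>0.$$

In particular, $T(y)=T(x)+J(x)(y-x)+o(|y-x|)$ as $y\to x$ within $X$. When $\lambda=\gamma_m$, Talagrand's inequality [17] gives $\int|x-T(x)|^2d\nu\le2\,\mathrm{KL}(\nu\|\gamma_m)$.

**(F2) Area formula** [1, Section 5.5]. If $S$ is injective on a Borel set $X\subset\mathbb R^m$ and differentiable along $X$ at each of its points, then $\int_{S(X)}p=\int_Xp(S)\,|\det\nabla S|$ for every Borel $p\ge0$.

**(F3) Gaussian estimates** [4, 2]. For Borel $B\subset\mathbb R^m$ and $s>0$, we have $\gamma_m(B^s)\ge\Phi(\Phi^{-1}(\gamma_m(B))+s)$. For $y>0$, we have $\varphi(y)/\bar\Phi(y)\le y+\min(1,1/y)$.

**(F4) Gilbert–Varshamov bound.** For every $d\ge1$, the cube $\{\pm1\}^d$ contains at least $e^{d/8}$ points at pairwise Hamming distance at least $d/4$. This follows by greedy selection, since Hoeffding's inequality bounds the size of a ball of radius $d/4$ by $2^de^{-d/8}$.

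**Lemma 1.** *In the setting of (F1), fix $\epsilon\in(0,1)$. For $x\in X$, put*

$$S(x)=\epsilon x+(1-\epsilon)T(x),\qquad g(x)=\frac{p(S(x))\det(\epsilon I+(1-\epsilon)J(x))}{p(T(x))\det J(x)}.$$

*There is a $(1/\epsilon)$-Lipschitz $H:\mathbb R^m\to\mathbb R^m$ with $H_\#\lambda\ge g\,\nu$.*

*Proof.* The function $\Psi(x)=\epsilon|x|^2/2+(1-\epsilon)\psi(x)$ is $\epsilon$-strongly convex. Its convex conjugate is therefore finite and differentiable everywhere, and the gradient $H=\nabla\Psi^*$ is $(1/\epsilon)$-Lipschitz.

For $x\in X$ we have $S(x)=\nabla\Psi(x)$, so $H(S(x))=x$. Thus $S$ is injective on $X$, and $H^{-1}(B)\supset S(B\cap X)$ for every Borel $B$. By (F2) and then (F1),

$$H_\#\lambda(B)\ge\int_{B\cap X}p(S(x))\det(\epsilon I+(1-\epsilon)J(x))\,dx=\int_Bg\,d\nu.\qquad∎$$

*Proof of Theorem 1.* For $L=1$, take $H$ to be the identity. Otherwise let $\epsilon=1/L$, $\rho=w\circ G_0$ and $\nu=\rho\lambda$. Then $\nu$ is a probability measure with density $q=\rho p$, and $(G_0)_\#\nu=\mathbb P$.

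Take $H$ from Lemma 1. Log-concavity of $p$, and the weighted AM–GM inequality for each eigenvalue of $J$, give

$$p(S(x))\ge p(x)^\epsilon p(T(x))^{1-\epsilon},\qquad\det(\epsilon I+(1-\epsilon)J)\ge(\det J)^{1-\epsilon}.$$

Hence, on $X$,

$$g(x)\ge\left(\frac{p(x)}{p(T(x))\det J(x)}\right)^{\epsilon}=\rho(x)^{-\epsilon}.$$

It follows that

$$\mathbb Q(B)=H_\#\lambda(G_0^{-1}B)\ge\int_{G_0^{-1}B}(w\circ G_0)^{-\epsilon}\,d\nu=\int_Bw^{-\epsilon}\,d\mathbb P.\qquad∎$$

## Appendix B: Proof of Theorem 2

We begin with two lemmas. The first inequality of Lemma 2 appears in [16, Theorem 1].

**Lemma 2.** *Let $\mathbb Q\in\mathcal G_L$, let $A$ be Borel, and let $\Delta>0$ and $s=\Delta/L$. Then*

$$\mathbb Q(A^\Delta)\ge\Phi\big(\Phi^{-1}(\mathbb Q(A))+s\big).$$

*If also $\mathbb Q(A)\le\bar\Phi(u)$, then $\mathbb Q(A^\Delta)\ge e^{us-s^2/2}\,\mathbb Q(A)$.*

*Proof.* Write $\mathbb Q=G_\#\gamma_m$. Since $(G^{-1}A)^s\subset G^{-1}(A^\Delta)$, the first claim follows from (F3). For the second, we may assume $\mathbb Q(A)=\bar\Phi(v)>0$ with $v\ge u$. Then

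$$\bar\Phi(v-s)=\int_v^\infty\varphi(y)e^{ys-s^2/2}\,dy\ge e^{vs-s^2/2}\,\bar\Phi(v).\tag{4}$$

The left side is the lower bound on $\mathbb Q(A^\Delta)$ from the first claim. ∎

We now build the cells. Fix $b\in(0,\log W)$ and a parameter $\kappa\ge2$. Define

$$r_1=\kappa,\qquad p_j=\bar\Phi(r_j),\qquad r_{j+1}=r_j+\kappa\,r_jp_j,\qquad\Delta_j=b/r_j.$$

The recursion telescopes to give

$$\sum_{i<j}r_ip_i\le r_j/\kappa.\tag{5}$$

Moreover, $\sum_jp_j=\infty$. Otherwise the thresholds $r_j\le\kappa\exp(\kappa\sum_ip_i)$ would be bounded, so the $p_j$ would be bounded away from zero, a contradiction. We can therefore choose $d$ with $\prod_{j\le d}(1-p_j)\le1/\kappa$.

For $j\le d$, define cells $C_j$ and cores $A_j$ in $\mathbb R^d$ by

$$C_j=\{x:\ x_j>r_j,\ \ x_i\le r_i\text{ for all }i<j\},$$

$$A_j=\{x:\ x_j\ge r_j+\Delta_j,\ \ x_i\le r_i-\Delta_j\text{ for all }i<j\}.$$

The cells are disjoint, their total Gaussian mass is at least $1-1/\kappa$, and $A_j^{\Delta_j}\subset C_j$. Let $A=\bigcup_jA_j$.

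**Lemma 3.** *For all sufficiently large $\kappa$, we have $\gamma_d(A)\ge1/W$.*

*Proof.* By independence of the coordinates,

$$\frac{\gamma_d(A_j)}{\gamma_d(C_j)}=\frac{\bar\Phi(r_j+\Delta_j)}{\bar\Phi(r_j)}\ \prod_{i<j}\frac{\Phi(r_i-\Delta_j)}{\Phi(r_i)}.$$

On $[r_j,r_j+\Delta_j]$, (F3) gives $\varphi/\bar\Phi\le r_j+\Delta_j+1/r_j$. Integrating shows that the first factor is at least $\exp(-b-(b^2+b)/\kappa^2)$.

For $i<j$ and $0\le y\le\Delta_j$, we have $r_iy\le b$. Using (F3) again,

$$\varphi(r_i-y)\le e^b\varphi(r_i)\le2e^br_ip_i.$$

Since $\Phi(r_i)\ge1/2$, the $i$-th term of the product is at least $1-4e^b\Delta_jr_ip_i$. By (5), the whole product is at least $1-4be^b/\kappa$.

Summing over $j$, for large $\kappa$,

$$\gamma_d(A)\ge\Big(1-\frac1\kappa\Big)\Big(1-\frac{4be^b}{\kappa}\Big)\exp\Big(-b-\frac{b^2+b}{\kappa^2}\Big).$$

The right side tends to $e^{-b}>1/W$ as $\kappa\to\infty$. ∎

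*Proof of Theorem 2.* Take $\kappa$ large enough for Lemma 3 and for $e^{\kappa-1/2}\ge\kappa W$. Let $w_0=\mathbf 1_A/\gamma_d(A)\le W$ and $\mathbb P_0=w_0\gamma_d$.

Fix $L\ge1$ and $\mathbb Q\in\mathcal G_L$. Call $j$ *light* if $\mathbb Q(A_j)\le\kappa\,\mathbb P_0(A_j)$, and let $E$ be the union of the light cores. The other cores have total $\mathbb P_0$-mass at most $\sum_j\mathbb Q(A_j)/\kappa\le1/\kappa$. Thus $\mathbb P_0(E)\ge1-1/\kappa$.

For a light $j$, inequality (4) with $v=r_j$ and $s=1$ gives

$$\mathbb Q(A_j)\le\kappa Wp_j\le e^{r_j-1/2}\,\bar\Phi(r_j)\le\bar\Phi(r_j-1).$$

Apply Lemma 2 with $u=r_j-1$ and $s=b/(Lr_j)\le b/\kappa$. This gives

$$\mathbb Q(C_j)\ge\mathbb Q(A_j)\exp\Big(\frac bL-\frac b\kappa-\frac{b^2}{2\kappa^2}\Big).$$

The cells are disjoint, so summing over light $j$ yields

$$\mathbb Q(E)\le\exp\Big(-\frac bL+\frac b\kappa+\frac{b^2}{2\kappa^2}\Big)\le W^{-1/L}\exp\Big(\log W-b+\frac b\kappa+\frac{b^2}{2\kappa^2}\Big).$$

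Choose $b$ close to $\log W$, and then $\kappa$ large, so that the last exponential is at most $1+\eta$ and $1/\kappa\le\eta/2$. These choices do not depend on $L$ or $\mathbb Q$.

Finally, smooth the weights by setting

$$w(x)=\mathbb E\,w_0\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Z\big),\qquad Z\sim\gamma_d.$$

For $t>0$, this function is infinitely differentiable, takes values in $(0,W]$, and has $\gamma_d$-mean one. It converges to $w_0$ in $L^1(\gamma_d)$ as $t\to0$. For small $t$, the target $\mathbb P=w\gamma_d$ is within $\eta/2$ of $\mathbb P_0$ in total variation, so $\mathbb P(E)\ge1-\eta$. ∎

## Appendix C: Proof of Theorem 3

Write $\ell=\log W\ge\log2$.

*Upper bound.* If $m\ge\ell$, use (2). If $\sqrt{m\ell}\ge L$, the bound is trivial. So assume $m<\ell$ and $\sqrt{m\ell}<L$.

Take $\epsilon$, $\nu$ and $H$ as in the proof of Theorem 1, with $\lambda=\gamma_m$. We have $\det(\epsilon I+(1-\epsilon)J)\ge(1-\epsilon)^m\det J$ and $S=T+\epsilon(x-T)$. The function $g$ of Lemma 1 therefore satisfies

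$$g\ge(1-\epsilon)^m\exp\big(-\epsilon|T||x-T|-\tfrac12\epsilon^2|x-T|^2\big).$$

Hence

$$(1-g)_+\le\epsilon m+\epsilon|T||x-T|+\tfrac12\epsilon^2|x-T|^2.$$

Now $\int|T|^2d\nu=m$, and (F1) gives $\int|x-T|^2d\nu\le2\ell$. By Cauchy–Schwarz,

$$\mathrm{TV}(\nu,H_\#\gamma_m)\le\int(1-g)_+\,d\nu\le\epsilon m+\epsilon\sqrt{2m\ell}+\epsilon^2\ell\le(2+\sqrt2)\,\epsilon\sqrt{m\ell}.$$

Applying $G_0$ to both measures cannot increase total variation.

*Lower bound.* Let $d=\min(m,\lceil\ell/2\rceil)$, so that $\min(m,\ell)/2\le d\le2\ell$. Take $\mu=\gamma_d$, which is a projection of $\gamma_m$. By (F4), choose $N\ge e^{d/8}$ sign vectors $\sigma$ at pairwise Hamming distance at least $d/4$. Note that $N\ge2$.

Put $t=\ell/(2d)\ge1/4$, and define $a>0$ by $2\bar\Phi(a)=e^{-t}$. Let

$$A_\sigma=\{x:\sigma_ix_i\ge a\text{ for all }i\}.$$

The union of these sets has Gaussian mass $N2^{-d}W^{-1/2}$. This is at least $1/W$, because $2^{d-1}\le W^{1/2}$. Let $\mathbb P$ be $\gamma_d$ conditioned on the union. Its weights are at most $W$, and $\mathbb P(A_\sigma)=1/N$.

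By (F3), $t=\int_0^a\varphi/\bar\Phi\le a+a^2/2$. Treating $a\le1$ and $a>1$ separately gives $a\ge\sqrt t/3$. Distinct sets $A_\sigma$ are therefore at distance at least $a\sqrt d\ge\sqrt\ell/5$. With $\Delta=\sqrt\ell/10$, the shells $A_\sigma^\Delta\setminus A_\sigma$ are disjoint and $\mathbb P$-null.

Let $\mathbb Q\in\mathcal G_L$ and $\tau=\mathrm{TV}(\mathbb P,\mathbb Q)$. We may assume $\tau\le1/8$. Then $\sum_\sigma|\mathbb Q(A_\sigma)-1/N|\le1/4$, so at least $N/2$ of the sets satisfy

$$\frac1{2N}\le\mathbb Q(A_\sigma)\le\frac3{2N}.$$

For such a set, put $y(s)=\Phi(\Phi^{-1}(\mathbb Q(A_\sigma))+s)$. Then $y'=I(y)$, where $I=\varphi\circ\Phi^{-1}$. The function $I$ is continuous and positive on $(0,1)$, and $I(y)\sim y\sqrt{2\log(1/y)}$ as $y\to0$. So there is a universal $c_0>0$ with $I(y)\ge c_0y\sqrt{\log(2/y)}$ on $(0,7/8]$.

As long as $y\le7/(4N)$, it follows that $y'\ge c_0\sqrt{d/32}/N$. By Lemma 2,

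$$\mathbb Q(A_\sigma^\Delta\setminus A_\sigma)\ge y(\Delta/L)-y(0)\ge\frac1N\min\Big\{\frac14,\ \frac{c_0\sqrt{d\ell}}{60L}\Big\}.$$

Summing over these shells gives $\tau\ge c\Lambda$ for a universal $c>0$.

To make the weights positive, replace $\mathbb P$ by $(1-\beta)\mathbb P+\beta\mu$. This changes every total variation error by at most $\beta$. Let $\beta\to0$ in the supremum. ∎

## Appendix D: Proof of Proposition 1

The upper bound follows from (2) and $\mathrm{MMD}\le\sqrt2\,\mathrm{TV}$.

For the lower bound, define $a>0$ by $2\bar\Phi(a)=1/W$. Let $\mu$ be the law of a standard normal variable clipped to $[-a,a]$, and let $\mathbb P$ be uniform on $\{-a,a\}$. Then $\mu\in\mathcal G_1$ and $w\le W$. Below, the positive constants $c_i$ depend only on $W$.

The reproducing kernel Hilbert space of $k$ contains every polynomial times $e^{-x^2/2}$. In particular, it contains

$$f_1(x)=(x-a/2)(x+a)^2e^{-x^2/2},\qquad f_2(x)=(a^2-x^2)^2e^{-x^2/2}.$$

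The function $f_1$ is bounded, is nonpositive for $x\le a/2$, and has positive $\mathbb P$-mean. Hence there are $c_1,c_2$ such that $\mathrm{MMD}(\mathbb P,\mathbb Q)\le c_1$ implies $\mathbb Q(x>a/2)\ge c_2$. By symmetry it also implies $\mathbb Q(x<-a/2)\ge c_2$.

Suppose $\mathbb Q\in\mathcal G_L$ satisfies these two inequalities. Lemma 2 with $A=(-\infty,-a/2)$ and $\Delta=a$ gives $\mathbb Q([-a/2,a/2])\ge c_3/L$. The function $f_2$ is nonnegative, vanishes on the support of $\mathbb P$, and is bounded away from zero on $[-a/2,a/2]$. Using it as a test function gives $\mathrm{MMD}(\mathbb P,\mathbb Q)\ge c_4/L$.

Every $\mathbb Q\in\mathcal G_L$ therefore has error at least $\min(c_1,c_4)/L$. As in Appendix C, mixing $\mathbb P$ with an arbitrarily small multiple of $\mu$ makes the weights positive without affecting the bound on the supremum. ∎
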